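\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist{itemsep=2pt,topsep=3pt,leftmargin=*}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\kmax}{k_{\max}}
\newcommand{\vstar}{v^{\star}}
\newcommand{\Hist}{\mathcal{H}}

\title{A Short Proof that Pseudo-Markets for\\ Reusable Resources are Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Fikioris, and Tardos showed that a reusable resource can be shared without money through a first-price auction with artificial credits and a reserve price for multi-round reservations. Whatever the others do, each agent can secure half of her \emph{ideal utility} in expectation, up to a loss that is sublinear in the horizon. We give a short proof of this theorem, consisting of one deterministic count and one variance computation. The model is theirs: an agent's demands are i.i.d.\ with bounded durations and finite mean value, and bids are sealed. Ties are broken without regard to the duration she requests, a convention that the original proof also relies on and that cannot be dropped.

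The same argument gives their sharper factor $1/(2-\alpha)$ for an agent with share $\alpha$, and their extension to several identical items, both of which previously required a second concentration argument. It also gives a smaller, explicit error term. For the factor $1/2$, the additive loss does not grow with the horizon at all.
\end{abstract}

\section{Introduction}

This paper aims to explain, in as few steps as possible, why artificial credits protect the users of a shared instrument from one another. Think of several research groups with access to one telescope. Opportunities to observe arise at random and are lost if not taken at once. An observation may occupy the telescope for several rounds, and it cannot be interrupted. The operator cannot charge money, and no group can count on the others to behave well.

Banerjee, Fikioris, and Tardos \cite{BFT23} proposed a \emph{pseudo-market} for this setting. Agents receive credits in proportion to their shares and spend them in first-price auctions, where a reservation of more than one round must meet a reserve price $r$. Their main theorem says that an agent who simply bids $r$ on her most valuable demands obtains a constant fraction of her \emph{ideal utility}. This is the utility she would get if she were alone but limited to her share of the rounds.

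The reason is easy to state. Keeping the agent out costs her opponents $r$ credits per round, so they cannot do it for too long. The work lies in handling three things together: the opponents adapt to the history, the agent's own reservations take the item off the market, and her budget may run out. We show that once her time is counted in the right way, the first two need no separate treatment and the third costs a single variance.

\subsection{Overview of our results and techniques}

Consider an agent with share $\alpha$ and ideal utility $\vstar$, whose ideal usage takes a fraction $\beta\le\alpha$ of the rounds, and whose i.i.d.\ demands last at most $\kmax$ rounds. Theorem~5.2 of \cite{BFT23} states that for $r\ge1$, against arbitrary opponents, her expected utility over $T$ rounds is at least
\begin{equation}\label{eq:original}
\vstar T\left(\min\left\{\frac1r,\,1-\frac1r\right\}-\frac1\beta\,O\!\left(\frac{\kmax}{\sqrt T}\right)\right).
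\end{equation}
Their Theorem~7.2 replaces $1-1/r$ by $1-(1-\alpha)/r$ and allows several items. We prove both, for the same mechanism and bidding policy, with sealed bids and the tie-breaking convention of Section~\ref{ssec:mechanism}.

\begin{itemize}
\item In Section~\ref{sec:single} we prove the single-item guarantee directly with the sharper factor (Theorem~\ref{thm:main}). The additive loss is at most $\frac{\vstar}{\beta}(\kmax+\sqrt{\beta\kmax T})$, in place of $\frac{\vstar}{\beta}O(\kmax\sqrt T)$. For the factor in \eqref{eq:original}, the loss is bounded independently of $T$ (Corollary~\ref{cor:constant}).
\item In Section~\ref{sec:multi} we obtain the same bounds for $L$ identical items (Theorem~\ref{thm:multi}). Only the count of the opponents' payments has to be redone.
\end{itemize}

The proof in \cite{BFT23} relates utility to payments through a conditional independence lemma. It then passes to the spending of an agent with unlimited budget, compares this with the number of unblocked rounds through a sub-martingale, applies the Azuma--Hoeffding inequality, and converts the tail bound back to an expectation. It treats the rounds covered by the agent's earlier reservations as blocked. Recovering those rounds, as the sharper factor and the multi-item bound require, takes a second martingale, a second tail bound, and a union bound.

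We instead give the agent a \emph{clock}. In a round that she could win, the clock advances by the full duration of her demand if she requests the item, and by one if she does not. This is exactly how time passes when she is alone. Hence her usage minus $\beta$ times her clock has mean-zero increments, by the definition of $\beta$. Moreover, on every sample path of the actual auction, either her usage is large or her clock is. A variance bound shows that usage and $\beta$ times the clock are close, which finishes the proof. There is no unlimited-budget process, no conditioning on winning, and no tail bound.

\subsection{Paper Outline}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:setting} and~\ref{sec:ideal} set up the mechanism and the benchmark. Section~\ref{sec:single} contains the proof, and Section~\ref{sec:multi} extends it to several items. Appendix~\ref{app:ties}, which the proofs do not use, explains the tie-breaking convention.

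\section{Related Literature}\label{sec:related}

Repeated allocation without money builds on the linking of decisions by Jackson and Sonnenschein \cite{JS07} and on the artificial payments of Guo, Conitzer, and Reeves \cite{GCR09}. Gorokh, Banerjee, and Iyer \cite{GBI21} introduced the ideal utility and proved that half of it can be secured when every demand lasts one round. For such demands the factor has since been raised to $2-\sqrt2$ by randomized bidding \cite{LHFBT25} and to $0.625$ by a different mechanism \cite{LFBT26}. Cs\'oka \cite{Cso26} secures a distribution-dependent benchmark that implies the optimal worst-case factor, and Lin et al.\ \cite{LOFBT26} treat one-round jobs that can wait in a queue. These results do not cover multi-round reservations. For those, \cite{BFT23} show that no mechanism beats $1/2$ in the limit of many agents and long durations; we do not revisit their impossibility results.

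The closest work is \cite{BFT23} itself, and we know of no other proof of its theorem. The model, mechanism, and bidding policy come from that paper. So do the renewal view of the ideal utility and two ideas that we reuse: the reserve price limits the number of blocked rounds, and utility is proportional to spending. Fikioris, Banerjee, and Tardos \cite{FBT25} prove analogous guarantees for a different mechanism, dynamic max-min fairness, with additive loss $O(1)$ for single-round demands and $O(\sqrt T)$ for multi-round demands. They emphasize sample-path counting, and they define blocking by asking whether the agent \emph{would} win if she requested. We adopt that counterfactual definition. Stopping once the budget falls below the largest possible payment is also a familiar device; see, e.g., \cite{LHFBT25}.

Our probabilistic tools are classical, and we derive what we need. The two moment computations are the usual proofs of Wald's identities \cite{Wal44}, and the one-line variance bound is that of Bhatia and Davis \cite{BD00}. Our contribution is the accounting that makes these tools sufficient.

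\section{Reusable Resources and Pseudo-Markets: The Setting}\label{sec:setting}

\subsection{Demands for a Single Reusable Resource}

One item is shared over $T$ rounds by agents with fair shares $\alpha_i>0$ that sum to $1$. We follow one agent, Alice, whose share is $\alpha$. In each round $t$ she draws a type $(V[t],K[t])$, independently and from a fixed distribution. The value $V[t]\ge0$ has finite mean, and the duration $K[t]$ lies in $\{1,\dots,\kmax\}$. She gains $V[t]K[t]$ if she is given the item for the $K[t]$ rounds starting at $t$. Otherwise that demand is lost.

We write $U$ for her total utility. Our bounds count only reservations that end by round $T$, so it does not matter how the others are treated.

\subsection{The Artificial Currency Mechanism}\label{ssec:mechanism}

The \emph{First-Price Pseudo-Auction with Multi-Round Reserves} of \cite{BFT23} has a reserve price $r\ge1$ and gives agent $i$ an initial budget of $\alpha_iT$ credits. In every round in which the item is free, it proceeds as follows.
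\begin{enumerate}
\item Each agent may submit a sealed bid, consisting of a per-round price $b$ and a duration $d$.
\item A bid is valid if $bd$ is at most the bidder's remaining budget, and either $d=1$ or $b\ge r$.
\item The valid bid with the highest price wins, with ties resolved by a priority order. The winner pays $bd$ and holds the item for $d$ rounds, starting with the current one.
\end{enumerate}
We write $B[t]$ for Alice's budget at the start of round $t$.

The other agents may collude and randomize, and they may know Alice's distribution, her policy, and her entire past. The priority order may be random or adversarial, and may change every round. Neither the opponents nor the order may depend on her current draw. Formally, let $\Hist_t$ be the $\sigma$-field generated by everything that happened before round $t$, together with the other agents' bids and the priority order in round $t$. We assume that
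\begin{equation}\label{eq:indep}
\text{Alice's type and private coin in round $t$ are independent of $\Hist_t$.}
\end{equation}
In particular, whether she wins a tie does not depend on the duration she declares. This convention is implicit in \cite{BFT23}, where winning is taken to be independent of the type given that a request is made. Appendix~\ref{app:ties} shows that the theorem is false without it.

\section{The Benchmark: Ideal Utility}\label{sec:ideal}

A \emph{request rule} specifies, for each type, a probability of asking for the item. Given a rule, let $R[t]\in\{0,1\}$ be Alice's decision for her round-$t$ type, sampled with a fresh coin in every round.

\begin{definition}[Ideal utility \cite{BFT23}]
Suppose Alice is alone forever, and takes the item for $K[t]$ rounds whenever it is free and $R[t]=1$. The \emph{utilization} of the rule is the long-run fraction of rounds in which she holds the item. Her \emph{ideal utility} $\vstar$ is the largest long-run utility per round among rules with utilization at most $\alpha$.
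\end{definition}

Fix an optimal rule and let $\beta\le\alpha$ be its utilization. We assume $\beta>0$, since otherwise $\vstar=0$ and there is nothing to prove.

When Alice is alone, each round $t$ in which the item is free begins a \emph{step}, which is either one idle round or one whole reservation. The length of the step, the number of rounds she holds the item in it, and her gain from it are
\[
\ell[t]=1-R[t]+K[t]R[t],\qquad h[t]=K[t]R[t],\qquad g[t]=V[t]K[t]R[t].
\]
These triples are defined for every $t$ and are i.i.d. We drop the index for a generic copy. Successive steps are also i.i.d.\ copies, and those that begin in the first $N$ rounds have total length between $N$ and $N+\kmax$. The strong law of large numbers therefore gives
\begin{equation}\label{eq:rates}
\vstar=\frac{\Ex{g}}{\Ex{\ell}},\qquad \beta=\frac{\Ex{h}}{\Ex{\ell}}.
\end{equation}
Nothing else about the benchmark is needed. In particular, our proofs apply to any rule with utilization in $(0,\alpha]$, with $\vstar$ read as the long-run utility of that rule.

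\section{A Single Reusable Resource: The Robustness Guarantee}\label{sec:single}

Alice uses the policy of \cite{BFT23}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Robust Bidding Policy.} In round $t$, if the item is free, $R[t]=1$, and $B[t]\ge rK[t]$, bid price $r$ for duration $K[t]$. Otherwise, do not bid.}}
\end{center}

Call round $t$ \emph{open} if $t\le T-\kmax$, $B[t]\ge r\kmax$, and the item is free and would go to Alice if she made a valid bid at price $r$. Let $X[t]$ be the indicator of this event. It does not involve her current draw, so it is $\Hist_t$-measurable. Her \emph{usage} and her \emph{clock} are
\[
S=\sum_{t=1}^T X[t]\,h[t],\qquad C=\sum_{t=1}^T X[t]\,\ell[t].
\]
We begin with a deterministic fact: one of the two must be large.

\begin{lemma}\label{lem:count}
If Alice follows the Robust Bidding Policy, then on every sample path
\[
S\ge\frac{\alpha T}{r}-\kmax\qquad\text{or}\qquad C\ge\left(1-\frac{1-\alpha}{r}\right)T-\kmax .
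\]
\end{lemma}

\begin{proof}
Suppose that $B[t]<r\kmax$ for some $t\le T-\kmax$, and take the first such $t$. All of Alice's wins before $t$ were in open rounds, so she has paid at most $rS$. Thus $\alpha T-rS<r\kmax$, which gives the first alternative.

Otherwise, all of her wins up to round $T-\kmax$ are in open rounds. Consider any $t\le T-\kmax$. If $t$ is open or is covered by an earlier reservation of Alice, then it lies in $[s,s+\ell[s]-1]$ for some open round $s$. There are at most $C$ such rounds. In every other round, an opponent either holds an earlier, hence multi-round, reservation, or makes a valid bid that would beat Alice's bid of $r$. Whether or not Alice bids, that round is sold to an opponent for at least $r$. The opponents can afford at most $(1-\alpha)T/r$ such rounds, so $T-\kmax\le C+(1-\alpha)T/r$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
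In the setting of Section~\ref{sec:setting}, let $r\ge1$ and $c=\min\left\{\frac1r,\,1-\frac{1-\alpha}{r}\right\}$. If Alice follows the Robust Bidding Policy, then against every strategy of the other agents satisfying \eqref{eq:indep},
\[
\Ex{U}\ \ge\ c\,\vstar T-\frac{\vstar}{\beta}\left(\kmax+\sqrt{\beta\kmax T}\right).
\]
\end{theorem}

\begin{remark}
Since $\kmax+\sqrt{\beta\kmax T}\le2\kmax\sqrt T$, the theorem implies \eqref{eq:original}, with the constant $2$ in the $O(\cdot)$. The reserve $r=2$ gives $c=1/2$, and $r=2-\alpha$ gives $c=1/(2-\alpha)$.
\end{remark}

Alice's expected utility is at least a fixed multiple of her expected usage. If $S$ were exactly $\beta C$, either alternative of Lemma~\ref{lem:count} would make her usage large enough. So we only have to bound the gap between $S$ and $\beta C$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In an open round, Alice wins whenever $R[t]=1$, so $U\ge\sum_tX[t]g[t]$. By \eqref{eq:indep}, $X[t]$ is independent of $g[t]$ and of $h[t]$. Using \eqref{eq:rates},
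\begin{equation}\label{eq:utility}
\Ex{U}\ \ge\ \Ex{g}\sum_t\Ex{X[t]}\ =\ \frac{\Ex{g}}{\Ex{h}}\,\Ex{S}\ =\ \frac{\vstar}{\beta}\,\Ex{S}.
\end{equation}

Let $M=S-\beta C=\sum_tX[t]\xi[t]$, where $\xi[t]=h[t]-\beta\ell[t]$. By \eqref{eq:rates}, $\Ex{\xi}=0$. Also, $\xi$ equals $-\beta$ or $(1-\beta)K$, so it lies in $[-\beta,\kmax]$, and
\[
\Ex{\xi^2}=\beta\kmax-\Ex{(\xi+\beta)(\kmax-\xi)}\le\beta\kmax .
\]
For $s<t$, the product $X[s]\xi[s]X[t]$ is $\Hist_t$-measurable and hence independent of $\xi[t]$. The cross terms of $M^2$ therefore have mean zero, and
\begin{equation}\label{eq:variance}
\Ex{M^2}=\sum_t\Ex{X[t]}\Ex{\xi^2}\le\beta\kmax T .
\end{equation}

Finally, since $\beta\le\alpha\le1$, Lemma~\ref{lem:count} gives $\max\{S,\beta C\}\ge\beta cT-\kmax$. Hence
\[
S\ \ge\ \beta cT-\kmax-|M| .
\]
Take expectations, use $\Ex{|M|}\le\sqrt{\Ex{M^2}}\le\sqrt{\beta\kmax T}$, and substitute into \eqref{eq:utility}.
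\end{proof}

This completes the proof of the theorem. If we ask only for the factor in \eqref{eq:original}, the second alternative of Lemma~\ref{lem:count} has room to spare, and this room absorbs the square-root term.

\begin{corollary}\label{cor:constant}
Under the assumptions of Theorem~\ref{thm:main}, with $c_0=\min\left\{\frac1r,\,1-\frac1r\right\}$,
\[
\Ex{U}\ \ge\ c_0\,\vstar T-\frac{\vstar\kmax}{\beta}\left(1+\frac{r}{4\alpha}\right).
\]
\end{corollary}

\begin{proof}
Let $\delta=\alpha\beta T/r$. By Lemma~\ref{lem:count}, either $S\ge\beta c_0T-\kmax$, or $S\ge\beta C-|M|\ge\beta c_0T-\kmax+\delta-|M|$. Since $|M|-\delta\le M^2/(4\delta)$, in both cases $S\ge\beta c_0T-\kmax-M^2/(4\delta)$. Now apply \eqref{eq:variance} and \eqref{eq:utility}.
\end{proof}

\section{Several Reusable Resources}\label{sec:multi}

Following \cite{BFT23}, suppose now that there are $L$ identical items and that agent $i$ starts with $\alpha_iLT$ credits. When $m$ items are free, the $m$ highest valid bids win, or all valid bids if there are fewer. Alice uses one item at a time and does not bid while she holds one. Her ideal utility allows utilization up to $\alpha L$, so $\beta\le\min\{\alpha L,1\}$, and \eqref{eq:rates} is unchanged.

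\begin{theorem}\label{thm:multi}
For every $L\ge1$ and $r\ge1$, if Alice follows the Robust Bidding Policy and \eqref{eq:indep} holds, then the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:constant} hold in the $L$-item setting.
\end{theorem}

\begin{proof}
Call round $t$ open if $t\le T-\kmax$, $B[t]\ge r\kmax$, Alice holds no item from an earlier round, and a valid bid at price $r$ would win her one. Define $S$ and $C$ as before. The first case of Lemma~\ref{lem:count} now gives $S\ge\alpha LT/r-\kmax$.

In the second case, consider a round $t\le T-\kmax$ that is neither open nor covered by an earlier reservation of Alice, and suppose $m\ge0$ items are free. The other $L-m$ items are under multi-round reservations of opponents, and at least $m$ valid opposing bids would beat Alice's bid of $r$. So the opponents pay at least $rL$ for this round. They have $(1-\alpha)LT$ credits, so there are again at most $(1-\alpha)T/r$ such rounds, and the bound on $C$ is unchanged.

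The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:constant} now apply word for word, with $\beta\le\min\{\alpha L,1\}$ in place of $\beta\le\alpha\le1$.
\end{proof}

\appendix

\section{The tie-breaking convention of Section~\ref{sec:setting}}\label{app:ties}

We show that \eqref{eq:original} can fail if ties may depend on the duration Alice declares. Take one item, $r=2$, and two agents with shares $1/2$, and let $T$ be a multiple of $4$. Alice's type is $(2,2)$ with probability $1/21$, and $(1,1)$ otherwise.

Let $x$ and $y$ be the probabilities that she draws and requests the long and the short type, respectively. By \eqref{eq:rates}, her utilization is $(2x+y)/(1+x)$, and her utility rate is this quantity plus $2x/(1+x)$. The unique optimum is therefore $x=1/21$ and $y=3/7$, with $\beta=1/2$ and $\vstar=1/2+1/11$.

Let the opponent bid $2$ for a single round as long as he can afford it, and let ties go to Alice exactly when she asks for one round. Each agent can pay for $T/4$ rounds. While both have credits, each round goes to Alice with probability $3/7$ and to the opponent otherwise. By the law of large numbers, when his credits run out she has bought $3T/16+o(T)$ rounds, all for short demands. Her remaining credits buy at most $T/16+o(T)$ rounds. Up to $o(T)$ rounds, a fraction $2x/(2x+y)=2/11$ of those she buys serve long demands.

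Her utility is the number of rounds she buys plus the number she buys for long demands, and it never exceeds $T/2$. Its expectation is thus at most $T/4+T/88+o(T)$, whereas $\vstar T/2=T/4+T/22$.

\end{document}
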